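# Tight Bounds for the Boolean Surface Area of Geometric Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *Boolean surface area* of subsets of $\{-1,1\}^n$, the expected square root of the sensitivity. Klivans, O'Donnell and Servedio proposed it as a way to carry their Gaussian learning results to the hypercube. They closed their paper by suggesting an $O(\sqrt{\log k\log n})$ bound for intersections of $k$ halfspaces. We determine how far this approach can go.

- For $2\le k\le 2^n$ we construct an intersection of $k$ halfspaces with surface area $\Omega\big(\sqrt{\log k\cdot\log(2n/\log k)}\big)$. The same lower bound holds for every set within a small constant distance of it.
- We prove a matching upper bound for all intersections of $k$ halfspaces. This establishes and sharpens the suggested bound.
- For each fixed $d$, the maximum surface area of a degree-$d$ polynomial threshold function is $\Theta_d(\sqrt{\log n})$. The previous upper bound was $(\log n)^{O_d(1)}$. Ours uses the recent proof of the asymptotic Gotsman–Linial conjecture.

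## 1 Introduction

**1.1 Motivation: How much of the surface area method survives on the hypercube?** Klivans, O'Donnell and Servedio [KOS08] showed that sets of Gaussian surface area $s$ can be learned to accuracy $\epsilon$ in time $n^{O(s^2/\epsilon^2)}$. In their Appendix E they proved the same statement for the uniform distribution on $\{-1,1\}^n$, using a discrete notion of surface area. They also announced that a single Boolean halfspace can have surface area $\Theta(\sqrt{\log n})$, although its Gaussian counterpart has surface area $O(1)$.

Their last paragraph raises the case of $k$ halfspaces, where the Gaussian bound is $O(\sqrt{\log k})$. It is not clear in advance whether the two losses should add, multiply, or combine in some worse way. We show that they multiply, and that passing to an approximating set does not help.

**1.2 The complexity measure: Boolean Surface Area.** We identify a set with its $\pm1$ indicator. The following quantity goes back to Talagrand [Tal93].

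**Definition 1.** *Let $s_f(x)$ be the number of coordinates whose flip changes $f(x)$. The* Boolean surface area *of $f$ is $\Gamma(f)=\mathbf E\big[\sqrt{s_f(x)}\big]$, where $x$ is uniform on $\{-1,1\}^n$.*

A degree-$d$ polynomial threshold function (PTF) is the sign of a real polynomial of degree at most $d$. The table summarizes our results.

| Sets | Gaussian upper bound | Earlier Boolean upper bound | Boolean maximum (this paper) |
|---|---|---|---|
| Intersections of $k$ halfspaces, $2\le k\le2^n$ | $O(\sqrt{\log k})$ [KOS08] | $O(\min\{k\sqrt{\log n},(n\log k)^{1/4}\})$ | $\Theta\big(\sqrt{\log k\log(2n/\log k)}\big)$ |
| PTFs of fixed degree $d$ | $d/\sqrt{2\pi}$ [Kan11] | $(\log n)^{O_d(1)}$ [CSTVZ26] | $\Theta_d(\sqrt{\log n})$ |

**1.3 Our main results.** Our first result is a lower bound that is stable under approximation.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For all $n$ and $2\le k\le2^n$ there is an intersection $K\subseteq\{-1,1\}^n$ of at most $k$ halfspaces such that every set $A$ with $\Pr[x\in A\triangle K]\le\epsilon_0$ satisfies*
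$$\Gamma(A)\ge c\sqrt{\log k\cdot\log(2n/\log k)}.$$

The construction is optimal throughout this range.

**Theorem 3.** *For $2\le k\le2^n$, every intersection $K\subseteq\{-1,1\}^n$ of at most $k$ halfspaces satisfies $\Gamma(K)=O\big(\sqrt{\log k\cdot\log(2n/\log k)}\big)$.*

For PTFs we find the exact power of $\log n$. It does not depend on the degree.

**Theorem 4.** *For every $d\ge1$ there is $C_d$ such that every degree-$d$ PTF $f$ on $n\ge2$ variables has $\Gamma(f)\le C_d\sqrt{\log n}$. Conversely, if $d\le\sqrt n$, some degree-$d$ PTF has $\Gamma(f)=\Omega\big(d\sqrt{\log(2n/d^2)}\big)$.*

We do not determine the growth of the best constant $C_d$.

**1.4 Our techniques.** To a polytope we attach vector fields built from the normal of the most violated constraint. Convexity makes their discrete divergence nonnegative, even after a monotone map is applied to every coordinate. Integration by parts against these fields gives both Theorem 2 and Theorem 3.

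The difficulty in the upper bounds is that the sensitivity has about $\log n$ dyadic scales. Any one scale can contribute as much as the whole Gaussian surface area. Bounding the scales separately therefore loses a factor of $\log n$ rather than $\sqrt{\log n}$. We confine the boundary to a thin shell, and charge scale $r$ to the $r$ or so largest coordinates of the shell's normal vector. These charges are square-summable. For PTFs the shell is replaced by a family of thin slabs, found by induction on derivatives of the polynomial.

**1.5 Comparison with Previous Work.** Kane [Kan14a] proved that the maximum average sensitivity of an intersection of $k$ halfspaces is $\Theta(\sqrt{n\log k})$. This places the maximum surface area between $\Omega(\sqrt{\log k})$ and $O((n\log k)^{1/4})$. The halfspace result of [KOS08] places it between $\Omega(\sqrt{\log n})$ and $O(k\sqrt{\log n})$. We know of no better bounds in the literature.

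Our vector fields are discrete relatives of the Gaussian arguments of Ball [Bal93] and Nazarov [Naz03]. Corollary 10 is a variant of the Littlewood–Offord theorem for polytopes of O'Donnell, Servedio and Tan [OST19]. Our construction combines random facets [Tal96, Naz03, Kan14a] with the weights $1/\sqrt i$ of [KOS08].

For PTFs, Chang et al. [CSTVZ26] proved $\Pr[s_f\ge r]\le(\log r)^{O_d(1)}/\sqrt r$ using the restriction lemma of [KKL17]; see also [TV26]. They deduced a polylogarithmic bound on $\Gamma(f)$ and left the optimal exponent open. They also remark that the proof of the Gotsman–Linial bound [Ope26] does not appear to address surface area. We use that bound as a black box. We also use random bucketing [Per04, DRST14], regularization by decision trees [DSTW10], and Kane's ideas of tracking multiplicative changes and taking random directional derivatives [Kan14b].

**1.6 Organization.** Section 2 collects the tools we cite, and Section 3 introduces the vector fields. Section 4 proves the upper bounds, with two lemmas on polynomials deferred to Appendices A and B. Section 5 proves the lower bounds and is independent of Section 4.

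## 2 Preliminaries

Logarithms are base 2. We write $|v|$ for the Euclidean norm and $\|P\|=(\mathbf E|P|^2)^{1/2}$. The point $x^S$ is $x$ with the coordinates in $S$ flipped, and $x^i=x^{\{i\}}$. A *$\delta$-random* subset contains each element independently with probability $\delta$.

**2.1 Divergence.** For a real function $\phi$ on the cube, let $\Delta_i\phi(x)=\phi(x^i)-\phi(x)$ and $\Delta\phi=(\Delta_i\phi)_{i\le n}$. For $V:\{-1,1\}^n\to\mathbb R^n$, let
$$\partial_iV(x)=x_i\big(V_i(x)-V_i(x^i)\big),\qquad \operatorname{div}V=\sum_i\partial_iV .$$
Note that $\partial_iV(x)=\partial_iV(x^i)$. The substitution $x\mapsto x^i$ gives
$$\mathbf E[\phi\operatorname{div}V]=2\,\mathbf E[\phi\; x\cdot V]+\sum_i\mathbf E[x_iV_i\,\Delta_i\phi].\tag{1}$$

Hoeffding's inequality and a union bound give the following.

**Fact 5.** *If $k\ge2$ and $|a_1|,\dots,|a_k|\le a$, then $\big\|\max_j|a_j\cdot x|\big\|=O(a\sqrt{\log k})$.*

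**2.2 Polynomials.** All polynomials are multilinear. We write $D_iq$ for the partial derivative and $\nabla q=(D_iq)_i$. If $\deg q\le d$ then $\operatorname{Var}q\le\|\nabla q\|^2\le d\|q\|^2$.

The hypercontractive inequality $(\mathbf E|P|^u)^{1/u}\le(u-1)^{d/2}\|P\|$ holds for $u\ge2$ [O'D14, Chapter 9]. It extends to vector-valued $P$ by Minkowski's inequality. The Markov and Paley–Zygmund inequalities then give:

**Fact 6.** *Let $P$ be a polynomial of degree at most $d$ on the cube, with values in a Euclidean space. For $d\ge1$ and $L\ge3$,*
$$\Pr\big[|P|>L^d\|P\|\big]\le2^{-L^2/4},\qquad \Pr\big[|P|\ge\|P\|/2\big]\ge9^{-d}/2.$$

The next theorem is used only for the upper bound in Theorem 4.

**Theorem 7 ([Ope26]).** *Every degree-$d$ PTF $f$ on $n$ variables, with the convention $\operatorname{sgn}0=1$, satisfies $\mathbf E[s_f]\le8d\sqrt n$.*

## 3 Vector Fields with Nonnegative Divergence

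Let $g(x)=\max_{j\le k}(w_j\cdot x-\theta_j)$. For each $x$ fix a maximizing index $j$ and write $w(x)=w_j$. We write $w_i(x)$ for the $i$th coordinate of $w(x)$.

**Definition 8.** *Let $\psi:\mathbb R\to\mathbb R$ be odd and nondecreasing, and apply it to vectors coordinatewise. The* facet field *at level $\theta$ is $V^\theta(x)=\mathbf 1[g(x)>\theta]\,\psi(w(x))$.*

**Lemma 9.**

*(a) $\partial_iV^\theta\ge0$ everywhere.*

*(b) If $g(x)\le\theta<g(x^i)$, then $\partial_iV^\theta(x)\ge\psi(\Delta_ig(x)/2)$.*

*(c) If $t\le g(x)\le t+\lambda$, and $c_i=\min(|w_i(x)|,\lambda)\,\psi(|w_i(x)|)$, then*
$$\int_t^{t+3\lambda}\operatorname{div}V^\theta(x)\,d\theta\ \ge\ \sum_ic_i\big(1-x_i\operatorname{sgn}w_i(x)\big).$$

*Proof.* Let $y=x^i$. Evaluate the maximizing form of each endpoint at the other endpoint. This gives
$$y_iw_i(x)\le\tfrac12\big(g(y)-g(x)\big)\le y_iw_i(y).\tag{2}$$
If $g>\theta$ at both endpoints, then $\partial_iV^\theta=\psi(y_iw_i(y))-\psi(y_iw_i(x))\ge0$. If $g>\theta$ only at $y$, then $\partial_iV^\theta=\psi(y_iw_i(y))\ge\psi(\Delta_ig(x)/2)\ge0$. The case of $x$ alone is symmetric, and in the remaining case $\partial_iV^\theta=0$. This proves (a) and (b).

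If $x_iw_i(x)<0$, then (2) gives $\Delta_ig(x)\ge2|w_i(x)|$. So (b) applies on an interval of levels of length $2\min(|w_i(x)|,\lambda)$ inside $[t,t+3\lambda]$, and coordinate $i$ contributes at least $2c_i$. Together with (a) this proves (c). ∎

**Corollary 10.** *Let $\psi(u)=\operatorname{sgn}(u)\min(|u|,1)$, and suppose $|\psi(w_j)|^2=m$ for all $j$. Then for all $\theta$ and $t$,*
$$\mathbf E[\operatorname{div}V^\theta]=O(\sqrt{m\log k}),\qquad\Pr[t\le g\le t+1]=O\big(\sqrt{(\log k)/m}\big).$$

*Proof.* The first bound follows from (1) with $\phi=1$ and Fact 5. For $\lambda=1$, the right side of Lemma 9(c) is at least $m-\max_j|a_j\cdot x|$, for $k$ fixed vectors $a_j$ of norm at most $\sqrt m$. Take expectations, using Lemma 9(a) outside the event $t\le g\le t+1$. We get $m\Pr[t\le g\le t+1]=O(\sqrt{m\log k})$. ∎

## 4 Boolean Surface Area Upper Bounds

**4.1 Intersections of $k$ halfspaces.** We prove Theorem 3. Put
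$$s=s_K,\qquad\kappa=\log k,\qquad L=\log(2n/\kappa),\qquad m=L^2\kappa.$$
We must show $\Gamma(K)=O(\sqrt{L\kappa})$. If $m\ge n$ then $2^{L-1}\le L^2$, so $L\le7$ and $\Gamma(K)\le\sqrt n\le7\sqrt\kappa$. So assume $m<n$.

Write $K=\{x:w_j\cdot x-\theta_j\le0\text{ for all }j\}$. After a small perturbation, the entries of each $w_j$ have distinct nonzero absolute values. Each form may be multiplied by a positive constant without changing $K$, and we will use several such scalings.

*The shell.* First scale so that $\sum_i\min(w_{ji}^2,1)=m$ for every $j$. Let $g$ be the resulting maximum, let $U^\theta$ be the fields of Corollary 10, and let $\Sigma=\{|g|\le2\}$.

A boundary edge of $K$ with an endpoint outside $\Sigma$ has $|\Delta_ig|>2$. By Lemma 9(b), $\partial_iU^0\ge1$ on that edge. Hence $s\le\operatorname{div}U^0$ outside $\Sigma$, and
$$\mathbf E[\mathbf 1_{\Sigma^c}\sqrt s]\le(\mathbf E\operatorname{div}U^0)^{1/2}=O(\sqrt{L\kappa}).\tag{3}$$

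Let $\phi=\min(1,\max(0,2-|g|/2))$, which equals $1$ on $\Sigma$. Consider an edge with $g(x)<g(x^i)$. For every $\theta\in[g(x),g(x^i))$ we have
$$|\Delta_i\phi|\le\min(1,|\Delta_ig|/2)\le\partial_iU^\theta.$$
Also $|\Delta_i\phi|$ is at most the length of $[g(x),g(x^i))\cap[-4,4]$. Therefore $(\Delta_i\phi)^2\le\int_{-4}^4\partial_iU^\theta\,d\theta$ on every edge. Corollary 10 now gives
$$\|\phi\|^2=O(1/L),\qquad\|\Delta\phi\|^2=O(L\kappa).\tag{4}$$

*One scale.* Fix an integer $r\le n$. Rescale so that the $r$th largest absolute entry of each $w_j$ is $1$, and let $g_r$ be the new maximum. The set $\Sigma$ and the function $\phi$ stay as they were.

Take the facet fields of $g_r$ with $\psi(u)=\operatorname{sgn}(u)\mathbf 1[|u|\ge1]$, and put
$$W=V^0+V^2,\qquad Z_r=\max_j|\psi(w_j)\cdot x|.$$
The vector $W(x)$ has at most $r$ nonzero entries, each of size at most $2$. Moreover $|x\cdot W|\le2Z_r$ and $\|Z_r\|=O(\sqrt{r\kappa})$. We claim that
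$$r\,\mathbf 1[s\ge r]\le2\operatorname{div}W+Z_r.\tag{5}$$

Suppose first that $\theta-2<g_r(x)\le\theta$ for some $\theta\in\{0,2\}$. At least $(r-Z_r)/2$ coordinates satisfy $x_iw_i(x)\le-1$. Each of them has $\Delta_ig_r(x)\ge2$ by (2), and hence $\partial_iV^\theta(x)\ge1$.

Otherwise $|g_r(x)|\ge2$. Every boundary edge at $x$ then has $|\Delta_ig_r|\ge2$, so $\operatorname{div}V^0(x)\ge s(x)$. This proves (5).

Multiply (5) by $\phi^2$ and apply (1), using $\Delta_i(\phi^2)=2\phi\Delta_i\phi+(\Delta_i\phi)^2$. Write $|v|_{(r)}$ for the sum of the $r$ largest absolute entries of $v$. We obtain
$$r\Pr[x\in\Sigma,\ s\ge r]\le9\,\mathbf E[\phi^2Z_r]+8\,\mathbf E\big[\phi\,|\Delta\phi|_{(r)}\big]+4\|\Delta\phi\|^2.\tag{6}$$

*Summing the scales.* Let $r$ range over the powers of two in $[m,n]$, of which there are at most $L$. The vector $\sum_rr^{-1/2}\mathbf 1_{[r]}$ has squared norm
$$\sum_{r,r'}\sqrt{\min(r,r')/\max(r,r')}\le6L.$$
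By Cauchy–Schwarz, $\sum_rr^{-1/2}|v|_{(r)}\le\sqrt{6L}\,|v|$ for every $v$. Divide (6) by $\sqrt r$, sum over $r$, and use (4):
$$\sum_r\sqrt r\,\Pr[x\in\Sigma,\ s\ge r]=O\Big(L\sqrt\kappa\,\|\phi\|+\sqrt L\,\|\phi\|\,\|\Delta\phi\|+\frac{\|\Delta\phi\|^2}{\sqrt m}\Big)=O(\sqrt{L\kappa}).$$
Finally, $\sqrt s\le\sqrt{2m}+\sum_r\sqrt{2r}\,\mathbf 1[s\ge r]$, and $\sqrt{2m}\Pr[\Sigma]=O(\sqrt\kappa)$. Together with (3) this proves Theorem 3. ∎

**4.2 Polynomial threshold functions.** We prove the upper bound in Theorem 4. Here and in the appendices, constants may depend on $d$, and $n$ is large in terms of $d$. We now set
$$L=\log n,\qquad\Lambda=L^d,\qquad\tau=L^{-2}.$$
A quantity is *negligible* if it is $n^{-\omega(1)}$. Negligible events may be discarded, since all other factors will be polynomial in $n$. All statements apply to cubes of any dimension up to $n$.

Let $f=\operatorname{sgn}p$, where $\deg p\le d$ and, without loss of generality, $p$ has no zeros on the cube. Call $(x,y)$ an *$\epsilon$-jump* of $p$ if $|p(y)-p(x)|>\epsilon|p(x)|$. Let $s^\epsilon(x)$ count the $i$ for which $(x,x^i)$ is an $\epsilon$-jump. Thus $s_f\le s^1$.

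**Lemma 11.** *There is $C_0=C_0(d)$ such that for every polynomial of degree at most $d$, all $\epsilon,\delta\in(0,1]$ and all $r\ge1$,*
$$\Pr[s^\epsilon\ge r]\le e^{C_0/\epsilon}/\sqrt r,\qquad\Pr[(x,x^z)\text{ is an $\epsilon$-jump}]\le e^{C_0/\epsilon}\sqrt\delta,$$
*where $z$ is a $\delta$-random set of coordinates.*

The proof is in Appendix A. Summing the first bound over dyadic $r$ gives, for $D\ge2$,
$$\mathbf E\sqrt{\min(s_f,D)}=O(\log D).\tag{7}$$
In particular $\Gamma(f)=O(L)$. The square root is gained in the next lemma, proved in Appendix B.

**Lemma 12.** *Let $\ell(x)=w\cdot x-t$ with $|w|=1$ and $\max_i|w_i|\le\tau$. For every constant $\lambda\ge1$,*
$$\mathbf E\big[\mathbf 1[|\ell|\le\tau]\sqrt{s_f}\big]\le O_\lambda\big(e^{-\lambda|t|}\sqrt L\big)+n^{-\omega(1)}.$$

We next pass from linear forms to polynomials. Define $\eta_0=1/2$ and $\eta_j=(\eta_{j-1}\tau/(64\Lambda^3))^6$. Then $1/\eta_j=L^{O(1)}$ for $j\le d$.

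**Proposition 13.** *Let $j\le d$, and let $q$ have degree at most $j$, with $\|q\|=1$ and $\max_i\|D_iq\|\le\eta_j$. Then every degree-$d$ PTF $f$ satisfies $\mathbf E\big[\mathbf 1[|q|\le\eta_j]\sqrt{s_f}\big]=O(\sqrt L)$.*

*Proof.* We use induction on $j$. For $j=0$ the event is empty. For $j\ge1$ put
$$\eta=\eta_j,\qquad\gamma=\frac{\eta_{j-1}}{8\Lambda^2},\qquad\theta=\Lambda\eta^{2/3}=\frac{\gamma\tau\sqrt\eta}8 .$$

*Step 1: points with small gradient.* If $\|\nabla q\|\le1/(4\Lambda)$, then Fact 6 applied to $q-\mathbf Eq$ gives $|q|\ge1/2$ outside a negligible set, and we are done.

Otherwise let $q'=\xi\cdot\nabla q$ for a random sign vector $\xi$. Apply Fact 6 in the variable $\xi$. With positive probability all of the following hold:

- $\|q'\|\ge1/(8\Lambda)$;
- $\|D_iq'\|\le\Lambda\|\nabla D_iq\|\le\Lambda\sqrt d\,\eta$ for all $i$;
- $|q'(x)|\le\Lambda|\nabla q(x)|$ outside a negligible set of $x$.

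Fix such a $\xi$. The induction hypothesis applies to $q'/\|q'\|$, so the points with $|q'|\le\eta_{j-1}\|q'\|$ contribute $O(\sqrt L)$. By (7), the points with $s_f<16/\eta$ contribute $O(\log L)$. Up to a negligible set, the remaining points lie in
$$X=\big\{x:\ |q|\le\eta,\ \ |\nabla q|\ge\gamma,\ \ \max_i|D_iq|\le\Lambda\eta,\ \ s_f\ge16/\eta\big\}.$$

*Step 2: restricting to slabs.* Let $\rho$ leave an $\eta$-random set $R$ of coordinates free and fix the others uniformly. Fix $x\in X$. By Chebyshev's inequality, with probability at least $1/2$ the set $R$ captures at least an $\eta/2$ fraction of both $s_f(x)$ and $|\nabla q(x)|^2$. Therefore
$$\mathbf E[\mathbf 1_X\sqrt{s_f}]\le\frac3{\sqrt\eta}\;\mathbf E_\rho\mathbf E_x\Big[\mathbf 1\big[|q_\rho|\le\eta,\ |\nabla q_\rho|\ge\gamma\sqrt{\eta/2}\big]\sqrt{s_{f_\rho}}\Big].\tag{8}$$

Write $q_\rho=c+u\cdot x+h$, where $h$ contains the terms of degree at least two. Then
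$$\mathbf E_\rho\|h\|^2=\sum_S\hat q(S)^2\Pr[|S\cap R|\ge2]\le d^2\eta^2.$$
So $\|h\|>\eta^{2/3}$ has probability $O(\eta^{2/3})$. By (7), such restrictions contribute $O(\eta^{1/6}L)=O(1)$ to (8). Each $u_i$ is a polynomial of norm at most $\eta$ in the fixed coordinates, so $\max_i|u_i|\le\theta$ except with negligible probability.

For the remaining $\rho$, Fact 6 gives $|h|\le\theta$ and $|\nabla h|\le\sqrt d\,\theta$ outside a negligible set. At any such point, the event in (8) forces
$$|u|\ge\gamma\sqrt\eta/2=4\theta/\tau\qquad\text{and}\qquad|c+u\cdot x|\le2\theta\le\tau|u|.$$
Call $\rho$ *flat* if $\|h\|\le\eta^{2/3}$, $\max_i|u_i|\le\theta$ and $|u|\ge4\theta/\tau$. Put $t_\rho=|c|/|u|$. By Lemma 12, the right side of (8) is at most
$$O(1)+O_\lambda\big(\sqrt{L/\eta}\big)\cdot\mathbf E_\rho\big[\mathbf 1_{\rm flat}\,e^{-\lambda t_\rho}\big].\tag{9}$$

*Step 3: counting the slabs.* Let $\rho$ be flat with $t_\rho\le T$, where $T\ge1$. Let $x,y$ be independent uniform points of its subcube. We have $|u\cdot x|\le3|u|$ with probability at least $8/9$. By Berry–Esseen, $|u\cdot(x-y)|\ge0.3|u|$ with probability at least $3/4$. Also $|h(x)|,|h(y)|\le|u|/100$ with probability $1-o(1)$. So with probability at least $1/2$, the pair $(x,y)$ is a $1/(20T)$-jump of $q$.

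For a random $\rho$, the pair $(x,y)$ has the law of $(x,x^z)$ with $z$ an $\eta/2$-random set. Lemma 11 therefore gives
$$\Pr[\rho\text{ is flat},\ t_\rho\le T]\le2e^{20C_0T}\sqrt\eta.$$
Choose $\lambda=20C_0+1$ and sum over integers $T\ge1$. The expectation in (9) is $O(\sqrt\eta)$, which completes the induction. ∎

*Proof of the upper bound in Theorem 4.* Put $\zeta=\eta_d/(2\Lambda)$, and call $p$ *regular* if $\max_i\|D_ip\|\le\zeta\|p\|$. Suppose $p$ is regular. Outside a negligible set, every point with $s_f>0$ satisfies $|p|\le2\max_i|D_ip|\le\eta_d\|p\|$. Proposition 13 then gives $\Gamma(f)=O(\sqrt L)$.

If $p$ is not regular, query every coordinate with $\|D_ip\|>\zeta\|p\|/(2\Lambda)$. There are at most $4d\Lambda^2/\zeta^2$ of them. Apply Fact 6 to the vector-valued polynomials $\rho\mapsto p_\rho$ and $\rho\mapsto D_ip_\rho$. With probability $\Omega(1)$, we have $\|p_\rho\|\ge\|p\|/2$ and $\|D_ip_\rho\|\le\zeta\|p\|/2$ for all free $i$. In that case $p_\rho$ is regular.

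Repeat until the polynomial is regular, for at most $L^2$ rounds. This gives a decision tree of depth $D=L^{O(1)}$ whose leaf is regular except with negligible probability. Since $\sqrt{s_f}\le\sqrt{\min(s_f,D)}+\sqrt{s_{f_{\rm leaf}}}$, equation (7) gives $\Gamma(f)=O(\log L+\sqrt L)$. ∎

## 5 Lower Bounds for Boolean Surface Area

For an integer $1\le h\le n$ put $b_i=1/(2\sqrt{\max(i,h)})$ and $B=|b|$. Then
$$B\ge\tfrac12,\qquad B^2=\Theta(\log(2n/h)),\qquad\sum_{i\in S}b_i\le\sqrt{|S|}\ \text{ for all }S.\tag{10}$$

**5.1 Proof of Theorem 2.** Let $\kappa=\lfloor\log k\rfloor$. Let $\gamma$ be the reciprocal of a large absolute integer, chosen below, and set $\epsilon_0=\gamma/32$.

We may assume $\kappa\le\gamma^2n$. Indeed, the claimed bound is always $O(\sqrt n)$, so a larger $\kappa$ can be replaced by $\lfloor\gamma^2n\rfloor$. If that number is zero then $n$ is bounded, and $K=\{x_1=1\}$ works.

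Take $h=\kappa/\gamma^2$ and $\lambda=\gamma B/\sqrt\kappa$. Then $b_i\le\lambda$ for all $i$.

*The construction.* Let $q_j$ be the largest number with $\Pr[b\cdot x\ge q_j]\ge2^{-j}$. By symmetry $q_1\ge0$, and by Hoeffding's inequality $q_{\kappa+1}\le2B\sqrt\kappa$. So some $j\le\kappa$ satisfies
$$q_{j+1}-q_j\le2B/\sqrt\kappa=2\lambda/\gamma.$$
Choose $2^j\le k$ vectors $w_a$ by attaching independent random signs to the entries of $b$. Let $g(x)=\max_aw_a\cdot x$. For each fixed $x$ the values $w_a\cdot x$ are independent, so
$$\Pr[q_j\le g(x)\le q_{j+1}]\ge(1-1/e)-1/2>1/8.$$
Cover $[q_j,q_{j+1}]$ by $2/\gamma$ intervals of length $\lambda$. By averaging, we can fix the vectors and a number $t$ so that the shell $\Sigma=\{t\le g\le t+\lambda\}$ has measure $\mu\ge\gamma/16$. Our set is
$$K=\{x:g(x)\le t+\lambda\}.$$

*The analysis.* Take the facet fields of $g$ with $\psi(u)=u$, and let $V=\frac1{3\lambda}\int_t^{t+3\lambda}V^\theta\,d\theta$. This field has three properties.

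1. $|V_i|\le b_i$ and $\operatorname{div}V\ge0$ everywhere.
2. $V=0$ on $K\setminus\Sigma$, and $\|x\cdot V\|=O(B\sqrt\kappa)$ by Fact 5.
3. On $\Sigma$, Lemma 9(c) gives
$$\operatorname{div}V\ge\frac{B\sqrt\kappa}{3\gamma}-Y,\qquad\text{where }Y=\frac1{3\lambda}\max_a\Big|\sum_ib_iw_{ai}x_i\Big|.$$
Since $b_i\le\lambda$, Fact 5 gives $\|Y\|=O(B\sqrt\kappa)$.

Now let $\Pr[A\triangle K]\le\epsilon_0\le\mu/2$. The set $A\cap\Sigma$ has measure between $\mu/2$ and $\mu$, and $\mathbf 1_AV$ is supported on a set of measure at most $2\mu$. Apply (1) with $\phi=\mathbf 1_A$. By property 1 and (10), the last term of (1) is at most $\Gamma(A)$. Cauchy–Schwarz then gives
$$\Gamma(A)\ge\mathbf E[\mathbf 1_{A\cap\Sigma}\operatorname{div}V]-2\,\mathbf E[\mathbf 1_A\;x\cdot V]\ge B\sqrt\kappa\Big(\frac\mu{6\gamma}-C\sqrt\mu\Big),$$
where $C$ does not depend on $\gamma$. We have $\sqrt\mu\le4\mu/\sqrt\gamma$. So for $\gamma$ small enough the bracket is at least $\mu/(12\gamma)\ge1/192$. By (10), $\Gamma(A)=\Omega\big(\sqrt{\kappa\log(2n/\kappa)}\big)$. ∎

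**Discussion.** Let $k\le2^{n^{0.99}}$. Theorem 3, combined with [KOS08, Theorem 33], gives the running time $n^{O(\log k\log n/\epsilon^2)}$ anticipated there. Theorem 2 shows that no surface area bound can reduce the factor $\log k\log n$ in that guarantee, even if the target is first replaced by an arbitrary $\epsilon_0$-approximation. This is a limit on the method and not on learning itself, since Kane's noise sensitivity bound [Kan14a] gives time $n^{O(\log k/\epsilon^2)}$. For this class, Boolean surface area therefore loses a factor $\Theta(\log n)$ in the exponent.

**5.2 Proof of the lower bound in Theorem 4.** Take $h=d^2$ and $\omega=8B/d$. Choose $\theta$ uniformly from $[-4B,-4B+\omega)$, and let
$$f(x)=\operatorname{sgn}\prod_{j=0}^{d-1}(b\cdot x-\theta-j\omega).$$
At least $3/4$ of all points satisfy $|b\cdot x|\le2B$. For such a point, the segment from $b\cdot x$ to $b\cdot x^i$ lies in $[-4B,4B]$ and has length $2b_i<\omega$. Hence $f(x)\ne f(x^i)$ with probability $2b_i/\omega$. By (10),
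$$\mathbf E_\theta\,\Gamma(f)\ge\sum_ib_i\Pr_{\theta,x}[f(x)\ne f(x^i)]\ge\frac34\cdot\frac{2B^2}\omega=\frac{3dB}{16}.\qquad∎$$

## A Proof of Lemma 11

Put $\alpha=2^{-d-1}$. For disjoint sets $z_1,\dots,z_{d+1}$ write $z_T=\bigcup_{a\in T}z_a$. Since $\deg p\le d$, every $x$ satisfies
$$\sum_{T\subseteq[d+1]}(-1)^{|T|}p(x^{z_T})=0.\tag{11}$$
We first use this identity to show that a jump survives further noise.

**Lemma 14.** *(a) Let $(x,x^i)$ be an $\epsilon$-jump, let $i\notin J$, and let $\delta\le1/(d+1)$. For some $a\in[d+1]$, an $a\delta$-random $z\subseteq J$ makes $(x,x^{z\cup\{i\}})$ an $\alpha\epsilon$-jump with probability at least $\alpha$.*

*(b) Let $s^\epsilon(x)\ge r$ for an integer $r\ge1$, and let $\delta=1/(2(d+1)r)$. For some $a\in[d+1]$, an $a\delta$-random $z$ makes $(x,x^z)$ an $\alpha\epsilon$-jump with probability $\Omega(1)$.*

*Proof.* (a) Take $d+1$ disjoint $\delta$-random subsets of $J$, assigning coordinates independently. Apply (11) at $x^i$ to the polynomial $p-p(x)$. Some nonempty $T$ makes $(x,x^{z_T\cup\{i\}})$ an $\alpha\epsilon$-jump. Hence one fixed $T$ does so with probability at least $\alpha$. Take $a=|T|$.

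(b) Let $S$ be a set of $r$ jumping coordinates. In (a), with $J$ the set of all other coordinates, one value of $a$ works for at least $r/(d+1)$ of them. If $\mathcal E$ is the desired event, then $\mathbf E[|z\cap S|\mathbf 1_{\mathcal E}]\ge\delta r\alpha/(d+1)=\Omega(1)$. Since $\mathbf E|z\cap S|^2\le1$, Cauchy–Schwarz gives $\Pr[\mathcal E]=\Omega(1)$. ∎

We now prove Lemma 11. Adding a tiny constant to $p$ preserves all jumps, so we may assume that $p$ has no zeros.

*Step 1: many jumps.* We show that on an $N$-dimensional cube, for each constant $c\in(0,1]$,
$$\Pr[s^\epsilon\ge cN]\le e^{O(1/\epsilon)}/\sqrt N.\tag{12}$$
A jump either changes the sign of $p$, or multiplies $|p|$ by more than $1+\epsilon$, or divides $|p|$ by more than $1+\epsilon$. By Theorem 7 and Markov's inequality, having $cN/3$ jumps of the first type has probability $O(1/\sqrt N)$.

For the second type, let $u_i(x)$ be the indicator of $p(x^i)^2>(1+\epsilon)^2p(x)^2$. Up to the encoding of its output, this is a PTF of degree $2d$. Put $h=\lceil(d+1)/\epsilon\rceil$ and $m=(d+1)h$. We may assume $cN\ge6m$, since otherwise (12) is trivial.

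Let $I$ be a uniform set of $m$ coordinates. Call $(x,I)$ *rigid* if $u_i(x^T)=u_i(x)$ for all $i\in I$ and all $T\subseteq I\setminus\{i\}$. By Theorem 7 and a union bound over $i$ and the edges of the subcube, rigidity fails with probability $O(m^22^m/\sqrt N)$.

If $(x,I)$ is rigid, we cannot have $u_i(x)=1$ for all $i\in I$. To see this, split $I$ into $d+1$ sets of size $h$. Flipping one more of these sets would always multiply $|p|$ by more than $(1+\epsilon)^h\ge2^{d+1}$. The term $T=[d+1]$ of (11) would then exceed all the others combined.

On the other hand, if $\sum_iu_i(x)\ge cN/3$, then $u_i(x)=1$ throughout $I$ with probability at least $(c/6)^m$. So such points have measure $O(m^2(12/c)^m/\sqrt N)$. The third type is handled in the same way, with the term $T=\emptyset$ dominating. This proves (12).

*Step 2: bucketing.* Let $N=\lfloor1/\delta\rfloor$, and take disjoint $\delta$-random sets $z_1,\dots,z_N$. Given these sets, $T\mapsto p(x^{z_T})$ is a polynomial of degree at most $d$ on an $N$-dimensional cube. For uniform $x$ and $T$, the point $x^{z_T}$ is uniform and independent of the sets. So any bound on the distribution of $s^\epsilon$ in dimension $N$ also applies to
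$$F=\#\{a:(x,x^{z_a})\text{ is an $\epsilon$-jump}\}.$$

Let $\pi(x)=\mathbf E[F/N\mid x]$, the probability that a $\delta$-random flip is an $\epsilon$-jump. If $\pi(x)\ge c$, then $F\ge cN/2$ with conditional probability at least $c/2$. By (12),
$$\Pr[\pi\ge c]\le e^{O(1/\epsilon)}\sqrt\delta.$$
Apply this with $\alpha\epsilon$ in place of $\epsilon$, at each of the $d+1$ rates in Lemma 14(b). This gives the first bound of Lemma 11. Applying that bound to $F$ and summing over $r\le N$ gives $\mathbf EF\le e^{O(1/\epsilon)}\sqrt N$. Dividing by $N$ gives the second bound. ∎

## B Proof of Lemma 12

We may assume $t\ge0$. Constants may now also depend on $\lambda$.

**B.1 Jumps inside a slab.** A *cell* consists of all points obtained from one point by flipping any subfamily of some fixed disjoint nonempty *groups* of coordinates. It is a cube with one variable per group. On it, $p$ has degree at most $d$ and $\ell$ is affine. The *slope* of the cell is the norm of the coefficient vector of $\ell$ in these variables.

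**Lemma 15.** *Let $\tau\le\sigma\le A$, where $A$ and $\epsilon$ are constants. Then $\Pr[|\ell|\le\sigma]=O(\sigma e^{-\lambda t})$. Suppose also that the cube is partitioned into cells of slope at most $\sigma$. Let $y$ be obtained from $x$ by flipping each group of its cell independently with probability $\delta$. Then*
$$\Pr\big[|\ell(x)|\le\sigma,\ (x,y)\text{ is an $\epsilon$-jump}\big]=O(\sigma e^{-\lambda t}\sqrt\delta),\tag{13}$$
$$\Pr\big[|\ell(x)|\le\sigma,\ \text{at least $r$ single group flips at $x$ are $\epsilon$-jumps}\big]=O(\sigma e^{-\lambda t}/\sqrt r).\tag{14}$$

*Proof.* Put $\mu=\lambda A+1$. Under the product measure with density proportional to $e^{\lambda w\cdot x}$, the form $\ell$ has variance $\Omega(1)$ and summands of size $O(\tau)$. By Berry–Esseen, it falls in any given interval of length $\sigma$ with probability $O(\sigma)$. Hence
$$\mathbf Ee^{-\mu|\ell|/\sigma}\le e^{-\lambda t}\,\mathbf E\big[e^{\lambda w\cdot x}e^{-|\ell|/\sigma}\big]=O(\sigma e^{-\lambda t}).\tag{15}$$
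This proves the first assertion.

Next we claim that on any cube, for $|a|\le\mu$ and $y=x^z$ with $z$ a $\delta$-random set,
$$\mathbf E\big[e^{a\cdot x}\,\mathbf 1[(x,y)\text{ is an $\epsilon$-jump}]\big]=O(\sqrt\delta).\tag{16}$$
This is trivial unless $\delta\le e^{-\mu}$. Weight the law of $(x,y)$ by $e^{a\cdot(x+y)/2}$. In coordinate $i$, the two unequal pairs then have mass $\delta/2$ each, and the two equal pairs have mass $(1-\delta)e^{\pm a_i}/2$. This measure is $e^{-\mu}$ times the law of a pair with flip rate $e^\mu\delta$, plus a nonnegative measure on the equal pairs.

The weighted law is therefore a mixture, of total mass at most $e^{\mu^2/2}$, of pairs with flip rate $e^\mu\delta$ on subcubes. By Lemma 11 it gives the jumps mass $O(\sqrt\delta)$. With $u=a\cdot(x-y)/2$ we have
$$e^{a\cdot x}\le e\cdot e^{a\cdot(x+y)/2}+u^2e^{a\cdot x},\qquad\mathbf E[u^2\mid x]\le\delta|a|^2+\delta^2(a\cdot x)^2.$$
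So the term $u^2e^{a\cdot x}$ has expectation $O(\delta)$, and (16) follows.

On one cell write $\ell=c+v\cdot\xi$ with $|v|\le\sigma$. For the appropriate choice of sign,
$$\mathbf 1[|\ell|\le\sigma]\le e^{\mu}\,e^{-\mu|c|/\sigma}\,e^{\pm\mu v\cdot\xi/\sigma}.$$
By (16), the event in (13) has conditional probability $O(e^{-\mu|c|/\sigma}\sqrt\delta)$. By Jensen's inequality, $e^{-\mu|c|/\sigma}\le e^\mu\,\mathbf E_\xi e^{-\mu|\ell|/\sigma}$. Averaging over cells and using (15) proves (13). Finally, (14) follows from (13) by applying Lemma 14(b) within each cell. ∎

**B.2 Summing over blocks of coordinates.** Permute and negate variables so that $w_1\ge w_2\ge\dots\ge0$. Add dummy variables so that the dimension is a power of two.

Let $N_0$ be the least power of two that is at least $L^3$. By Lemma 15, the first $N_0$ coordinates contribute $O(\sqrt{N_0}\,\tau e^{-\lambda t})=O(e^{-\lambda t})$.

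Divide the other coordinates into blocks $J=(N,2N]$, where $N\ge N_0$ is a power of two. Let $s_J$ count the sensitive coordinates of $f$ in $J$, and put $\beta_N=\sqrt N\,w_N\le1$. Since $\beta_N^2\le2\sum_{N/2<i\le N}w_i^2$ and there are at most $L$ blocks,
$$\sum_N\beta_N\le\sqrt{2L}.$$
We will show that for every power of two $r\le N$,
$$\Pr\big[|\ell|\le\tau,\ s_J\ge r\big]\le O\Big(\frac{e^{-\lambda t}}{\sqrt r}\big(\beta_N(r/N)^{1/6}+\tau\big)\Big)+n^{-\omega(1)}.\tag{17}$$
Multiplying by $\sqrt{2r}$ and summing over $r$ and $N$ gives $O\big(e^{-\lambda t}(\sqrt L+L^2\tau)\big)$ plus a negligible term. This proves Lemma 12.

*Proof of (17).* The idea is to pair each sensitive coordinate with one of nearly equal weight and opposite sign. Flipping such a pair barely moves $\ell$, but we show that it often moves $p$.

Write $\beta=\beta_N$, and let $M$ be the largest power of two with $M^3\le N/r$. Split $J$ into $M$ consecutive *classes* of size $H=N/M$. Then $H\ge rM^2$ and $H\ge L^2$. Outside a negligible set of $x$, each sign occurs at least $H/3$ times in each class.

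Fix such an $x$ with $|\ell(x)|\le\tau$ and $s_J(x)\ge r$, and fix $r$ sensitive coordinates in $J$. For each of them, let $O_i$ be the set of $j$ in the class of $i$ with $x_j=-x_i$.

Apply Lemma 14(a) with base rate $3(d+2)/H$. It yields a rate $\delta=3a(d+2)/H$, with $a\in[d+1]$, that works for at least $r/(d+1)$ of the chosen coordinates $i$. A $\delta$-random $z\subseteq J\setminus\{i\}$ misses $O_i$ with probability at most $e^{-d-2}\le\alpha/2$. So for these $i$,
$$\Pr\big[z\cap O_i\ne\emptyset,\ (x,x^{z\cup\{i\}})\text{ is an $\alpha$-jump}\big]\ge\alpha/2.\tag{18}$$

Now choose a $\delta$-random $z\subseteq J$ and, independently, a uniform perfect matching of each class. Say that $i$ *succeeds* if its partner $j$ lies in $O_i$, neither $i$ nor $j$ lies in $z$, and $(x,x^{z\cup\{i,j\}})$ is an $\alpha$-jump. Sum over $j$ and substitute $z'=z\cup\{j\}$. The probability that $i$ succeeds is then
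$$\frac{(1-\delta)^2}{\delta(H-1)}\;\mathbf E\Big[|z'\cap O_i|\cdot\mathbf 1\big[(x,x^{z'\cup\{i\}})\text{ is an $\alpha$-jump}\big]\Big],$$
where $z'$ is a $\delta$-random subset of $J\setminus\{i\}$. By (18) this is $\Omega(1)$.

The number of successes is at most $r$ and has mean $\Omega(r)$. Also $\mathbf E|z|=O(M)$. So with probability $\Omega(1)$ there are $\Omega(r)$ successes and $|z|=O(M)$. In that case the point $x'=x^z$ satisfies
$$|\ell(x')|\le\tau+O(M\beta/\sqrt N)\le\sigma,\qquad\text{where }\sigma=\tau+C\beta/\sqrt M$$
for a constant $C\ge1$. Moreover, one of two events occurs:

(I) $|\ell(x)|\le\tau$, and $(x,x')$ is an $\alpha/4$-jump.

(II) $|\ell(x')|\le\sigma$, and $\Omega(r)$ matched pairs have opposite signs in $x'$ and give $\alpha/2$-jumps when flipped at $x'$.

Indeed, if (I) fails, then flipping a successful pair at $x'$ changes $p$ by more than $\frac{3\alpha}4|p(x)|\ge\frac\alpha2|p(x')|$.

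It now suffices to bound the probabilities of (I) and (II) for uniform $x$, at each of the $d+1$ possible rates $\delta$.

For (I), use the cells whose groups are the single coordinates of $J$. Their slope is at most $\beta$. By (13) and $H\ge rM^2$,
$$\Pr[\text{I}]=O\big((\beta+\tau)e^{-\lambda t}/\sqrt H\big)=O\big(\sigma e^{-\lambda t}/\sqrt r\big).$$

For (II), note that $x'$ is uniform and independent of the matching. Fix the matching, and use the cells whose groups are the matched pairs with opposite signs. These cells partition the cube. The ranges of the weights in the $M$ classes have total length at most $w_N$. So the squared slope of each cell is at most
$$\sum_{\{i,j\}\text{ matched}}(w_i-w_j)^2\le Hw_N^2=\beta^2/M\le\sigma^2.$$
By (14), $\Pr[\text{II}]=O(\sigma e^{-\lambda t}/\sqrt r)$. Since $M^{-1/2}=O((r/N)^{1/6})$, this proves (17), and with it Lemma 12. ∎
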